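\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\CB}{\mathrm{CB}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
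\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Alg}{\textbf{\texttt{PROVI}}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\title{Optimistic Planning by Proper Empirical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the optimistic Bellman equation of a linear Markov decision
process can be solved in polynomial time, up to its statistical error. The
obstacle has been that least squares produces negative transition
probabilities, so that the empirical Bellman operator is neither monotone nor
contractive. We prove that the observed states support a nonnegative,
substochastic linear model that obeys the same variance-dependent error bound
as weighted least squares. Under a standard cryptographic assumption this model
cannot be computed efficiently, but its existence lets a no-regret search find
a fixed point. The resulting algorithm plays $\tO(d)$ deterministic stationary
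policies. Over $K$ episodes of a $d$-dimensional stochastic shortest path
problem with optimal cost at most $B$, its regret is $\tO(dB\sqrt K+d^5B)$,
with only logarithmic dependence on hitting times. Over $T$ steps of a
discounted linear MDP with effective horizon $H$, its regret is
$\tO(d\sqrt{HT}+d^5H)$. Both leading terms are minimax optimal up to
logarithmic factors.
\end{abstract}

\section{Introduction}

An optimistic learner in a Markov decision process (MDP) acts as if the most
favorable model consistent with its data were true. When the horizon is not
fixed, finding such a policy means solving a fixed-point equation. In tabular
MDPs this causes no difficulty. Empirical transition frequencies are
probabilities, so the estimated Bellman operator is monotone and nonexpansive,
and dynamic programming applies. The extended value iteration of Jaksch et
al.\ (2010) and the minimax-optimal method of Tarbouriech et al.\ (2021) for
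stochastic shortest paths (SSP) both rest on this fact.

With linear function approximation the fact is lost. In the linear MDPs of Jin
et al.\ (2020), least squares predicts the next value by a \emph{signed}
combination of observed values. A finite backward recursion tolerates signed
weights, but value iteration with them need not converge. Wei et al.\ (2021)
and Vial et al.\ (2022) showed that an optimistic approximate fixed point gives
square-root regret in average-reward and SSP problems, respectively. Neither
work could compute one efficiently in general.

Efficient methods with square-root regret have therefore avoided the equation.
Moulin and Neu (2023) identified it as the central obstacle and replaced it by
regularized updates that are optimistic only on average. Their analysis covers
linear mixture MDPs, and they asked for an extension to linear MDPs. Moulin et
al.\ (2025) gave one, with sample complexity of order
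$(d^3H^3+dH^{7/2}\log|\cA|)/\epsilon^2$. Other methods use a long sequence of
time-dependent value functions (Chen et al., 2022; Hong and Tewari, 2025). For
linear SSP, Chen et al.\ (2022) obtain regret $\tO(\sqrt{d^3B^2T_\star K})$ in
this way, where $T_\star$ is the expected hitting time of the optimal policy.
They remove the factor $\sqrt{T_\star}$ only with an inefficient algorithm,
whose regret is $\tO(d^{7/2}B\sqrt K)$. The lower bound is
$\Omega(dB\sqrt K)$ (Min et al., 2022).

In this paper we solve the equation. Our starting point is a structural
property of linear MDPs. However the data were collected, with high probability
there is a \emph{proper} model: a linear transition kernel supported on the
observed next states, with nonnegative entries and row sums below one. It
predicts every relevant value function to within an error governed by that
function's variance. The model is built from the unknown dynamics, and we show
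that finding it is cryptographically hard. A planner does not have to find it,
however. It can guess a proper model, solve the guess by ordinary value
iteration, compare the solution with least squares, and correct the guess by a
gradient step. Since an accurate proper model exists, one of polynomially many
guesses yields an approximate fixed point.

Our main application is a polynomial-time algorithm for linear SSP with regret
$\tO(dB\sqrt K+d^5B)$. To our knowledge, the optimal leading term was not
previously attained even with unlimited computation. Discounted MDPs with
resets, the setting of Moulin and Neu (2023), are a special case. There the
algorithm returns a deterministic stationary policy that is
$\epsilon$-optimal in expectation after
$\tO(d^2H/\epsilon^2+d^5H/\epsilon)$ transitions. These statistical gains come
from the fixed point itself: a single function that nearly solves the Bellman
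equation has small total variance along the whole past trajectory. As a result,
the algorithm never has to estimate a variance.

Section~\ref{sec:prelim} sets up the model and Section~\ref{sec:alg} describes
the algorithm. Section~\ref{sec:analysis} states and proves the main theorem,
and Section~\ref{sec:app} applies it to discounted and shortest path problems.
Section~\ref{sec:disc} gives the hardness result, the origins of our tools, and
the remaining limitations.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $\norm{v}_\Lambda=\sqrt{v^\top\Lambda v}$, and
$\mathbf 1$ is the all-ones vector or function. The relation $a\lesssim b$
means that $a\le Cb$ for an absolute constant $C$, whose value may change from
line to line. The symbol $\tO$ hides logarithmic factors. Nets of function
classes are taken in the supremum norm and consist of members of the class.

\section{Preliminaries}\label{sec:prelim}

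We work with shortest path problems and treat discounting as a special case in
Section~\ref{sec:app}. There is a finite but arbitrarily large state space
$\cX$, a goal state $g\notin\cX$, a finite action set $\cA$, and a known cost
function $c:\cX\times\cA\to[0,1]$. A state-action pair $z=(x,a)$ leads to
$y\in\cX\cup\{g\}$ with unknown probability $P(y|z)$, and we write
$(PV)(z)=\sum_yP(y|z)V(y)$. All value functions vanish at $g$.

We assume either that every policy reaches $g$ almost surely, or that some
policy does and all costs are positive. In both cases the optimal expected
total cost satisfies $V^*(x)=\min_a(c+PV^*)(x,a)$, and it is attained by a
stationary policy that reaches $g$ almost surely (Bertsekas and Tsitsiklis,
1991). Unrolling along that policy shows that
\begin{equation}\label{eq:sub}
V(x)\le (c+PV)(x,a)\ \text{ for all }x,a\quad\Longrightarrow\quad V\le V^*.
\end{equation}
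The learner knows a bound $B\ge\max\{1,\norm{V^*}_\infty\}$.

\begin{assumption}[Linear MDP]\label{ass:lin}
There are a known map $\phi:\cX\times\cA\to\R^d$ and an unknown map
$m:\cX\cup\{g\}\to\R^d$ such that $P(y|z)=\ip{\phi(z)}{m(y)}$. Moreover
$\norm{\phi(z)}_2\le1$, and the operator $Mf=\sum_ym(y)f(y)$ satisfies
$\norm{Mf}_2\le\sqrt d\,\norm f_\infty$ for all $f$.
\end{assumption}

Thus $PV=\ip{\phi}{MV}$ and $\ip{\phi}{M\mathbf 1}=1$. Taking $f$ to be the
sign of one coordinate of $m$ at a time gives
$\sum_y\norm{m(y)}_2\le d^{3/2}$.

In round $t$ the learner sees $X_t$, picks $A_t$, pays $c(Z_t)$ for
$Z_t=(X_t,A_t)$, and observes $Y_t\sim P(\cdot|Z_t)$. If $Y_t\ne g$, then
$X_{t+1}=Y_t$. Otherwise a new episode starts from an arbitrary state, which
may depend on the past. The interaction stops after $K$ episodes or $T\ge K$
rounds, whichever comes first. The cap $T$ will enter the regret only through
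logarithms. Let $\cS$ be the set of rounds in which an episode starts. The
regret after $n$ rounds is
\[
\Reg_n=\sum_{t\le n}c(Z_t)-\sum_{t\in\cS\cap[n]}V^*(X_t).
\]

We abbreviate $\phi_t=\phi(Z_t)$ and $P_tf=\sum_yP(y|Z_t)f(Z_t,y)$, and use the
same notation when $f$ depends only on $y$. The \emph{slack} of $V$ in round
$t$ is
\[
s_t(V)=c(Z_t)+P_tV-V(X_t).
\]
In particular $s_t(V^*)\ge0$ is the suboptimality gap of $A_t$, and we set
$G_n=\sum_{t\le n}s_t(V^*)$. For an interval of rounds
$\cI=\{t_0,\dots,t_1\}$, the total variance of a function $U$ is
$\Var_\cI(U)=\sum_{t\in\cI}\big(P_tU^2-(P_tU)^2\big)$, and
$\Var_n=\Var_{[n]}$. If $U(g)=0$, then
\begin{equation}\label{eq:tel}
\sum_{t\in\cI}\big(U(X_t)-U(Y_t)\big)
=U(X_{t_0})-U(Y_{t_1})+\sum_{t\in\cS\cap\cI,\ t>t_0}U(X_t).
\end{equation}

\section{Algorithm}\label{sec:alg}

We call our method \Alg, for Proper Optimistic Value Iteration. It estimates
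$M$ by least squares, weighting each sample by the inverse of its uncertainty.
Starting from $\Lambda_0=I$, let
\begin{equation}\label{eq:ls}
\tau_t=\norm{\phi_t}_{\Lambda_{t-1}^{-1}},\qquad
\Lambda_t=\Lambda_{t-1}+\frac{\phi_t\phi_t^\top}{\tau_t},\qquad
\hM_nV=\Lambda_n^{-1}\sum_{t\le n}\frac{\phi_t\,V(Y_t)}{\tau_t}.
\end{equation}
Note that $0<\tau_t\le1$.

The algorithm runs in epochs $j=1,2,\dots$, starting from $Q_0=0$ and $V_0=0$.
Suppose that epoch $j$ begins after $n$ rounds. We define the bonus
$\CB_j(z)=\beta\norm{\phi(z)}_{\Lambda_n^{-1}}$ and, for every
$w\in\R^d$,\footnote{If $c=\ip{\phi}{\vartheta}$ is unknown but observed along
the trajectory, with $\norm\vartheta_2\le\sqrt d$, we can use its weighted
least-squares estimate $\hat\vartheta$ here. This shifts $w$ by
$\hat\vartheta-\vartheta=-\Lambda_n^{-1}\vartheta$, whose $\Lambda_n$-norm is
at most $\sqrt d$. The shift is absorbed in the error terms of
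Section~\ref{sec:together}.}
\begin{equation}\label{eq:family}
Q^w=\max\big\{Q_{j-1},\ c+\ip{\phi}{w}-\CB_j\big\},\qquad
V^w(x)=\min\big\{B,\ \min_aQ^w(x,a)\big\}.
\end{equation}
The planning problem is to solve $w=\hM_nV^w$ approximately. Given a solution,
the learner acts greedily until the determinant of $\Lambda_t$ doubles
(Algorithm~\ref{alg:main}).

\begin{algorithm}[ht]
\caption{\Alg.}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Inputs:} $B$, $K$, $T$, bonus scale $\beta$.
\FOR{$j=1,2,\dots$}
\STATE Let $n$ be the number of rounds so far, and define $Q^w,V^w$
by~\eqref{eq:family}.
\STATE Set $w=0$ if $j=1$. Otherwise obtain $w$ from Algorithm~\ref{alg:plan}.
\STATE Set $Q_j=Q^w$ and $V_j=V^w$.
\REPEAT
\STATE Play $A_t=\arg\min_aQ_j(X_t,a)$, with ties broken in a fixed order.
\STATE Observe $Y_t$ and update $\Lambda_t$ by~\eqref{eq:ls}.
\UNTIL{$\det\Lambda_t>2\det\Lambda_n$}
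\ENDFOR
\end{algorithmic}
\end{algorithm}

The operator $\hM_n$ reads a function only through the vector $v\in\R^n$ of its
values at $Y_1,\dots,Y_n$. The planner replaces it by an affine map
$v\mapsto B\alpha+Wv$. The pair $(\alpha,W)$ ranges over the polytope
$\cK_n\subset[-3n,3n]^d\times[-2,2]^{d\times n}$ defined by
\[
\phi(Y_t,a)^\top W\ge0\ \text{ entrywise},\qquad
\phi(Y_t,a)^\top W\mathbf 1\le1-\tfrac1{2n},
\]
for all $a\in\cA$ and all $t\le n$ with $Y_t\neq g$. Every point of $\cK_n$
describes a finite MDP on the observed states: $W$ gives its transition
probabilities and $\alpha$ perturbs its costs. Value iteration converges in
each of these MDPs. Algorithm~\ref{alg:plan} alternates between solving the
current one and moving it toward least squares on the solution just found.

\begin{algorithm}[ht]
\caption{Planning with proper models.}\label{alg:plan}
\begin{algorithmic}
\STATE \textbf{Initialize:} $(\alpha_1,W_1)=0$, \
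$N_{\rm out}=16(n+1)^5$, \
$N_{\rm in}=\lceil2n\log(2n(n+1)\sqrt d)\rceil$, \
$\eta=1/((n+1)^3B)$.
\FOR{$i=1,\dots,N_{\rm out}$}
\STATE Starting from $v=0$, repeat $N_{\rm in}$ times: \
$v\leftarrow\big(V^{B\alpha_i+W_iv}(Y_t)\big)_{t\le n}$.
\STATE Set $w_i=B\alpha_i+W_iv$ and $v_i=\big(V^{w_i}(Y_t)\big)_{t\le n}$.
\STATE Let $\ell_i(\alpha,W)=\norm{B\alpha+Wv_i-\hM_nV^{w_i}}_{\Lambda_n}$.
\STATE Obtain $(\alpha_{i+1},W_{i+1})$ by a subgradient step of size $\eta$ on
$\ell_i$, followed by Euclidean projection onto $\cK_n$.
\ENDFOR
\STATE \textbf{Return} the candidate $w_i$ that minimizes
$\norm{w_i-\hM_nV^{w_i}}_{\Lambda_n}$.
\end{algorithmic}
\end{algorithm}

A call to the planner takes $\mathrm{poly}(n,d,|\cA|)$ arithmetic operations
and solves $N_{\rm out}$ convex quadratic programs of polynomial size. These
counts do not depend on $|\cX|$ or $B$, and features are evaluated only at
observed states.

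\section{Main Result \& Analysis}\label{sec:analysis}

Fix $\delta\in(0,1/2]$, and let $\iota=\log(2dT/\delta)$ and
$D=2d\log_2(1+T)$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that the following holds for \Alg{}
with $\beta=C_0B(\sqrt{\iota K}+d^4\iota^3)$. The number of epochs is at most
$D+1$. With probability at least $1-\delta$, every epoch $j$ produces an
optimistic fixed point, meaning that at all states and actions
\begin{equation}\label{eq:fp}
c+PV_j-2\,\CB_j\ \le\ Q_j\ \le\ c+PV_j,\qquad
V_j=\min_aQ_j(\cdot,a)\le V^*.
\end{equation}
On the same event, for every round $n$ of the interaction,
\[
\max\{\Reg_n,\ G_n\}\ \lesssim\ dB\sqrt K\,\iota^{3/2}+d^5B\,\iota^4 .
\]
\end{theorem}

The proof has three parts. We first show that an accurate proper model exists.
We then show that the planner does as well as this model. Both steps apply to
any adaptive rule for choosing the pairs $Z_t$, and their errors are expressed
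through total variances. The last part bounds these variances along the
trajectory of \Alg. We begin with a property of the weights that is used
throughout.

\begin{lemma}\label{lem:weights}
For all $n\le T$ and $v\in\R^d$,
\[
\norm v_{\Lambda_n}\le\norm v_2+\sum_{t\le n}|\ip{\phi_t}{v}|
\le(n+1)\norm v_2,
\qquad
\sum_{t\le n}\tau_t\le\log_2\det\Lambda_n\le D .
\]
\end{lemma}

\begin{proof}
For $t\le n$ we have $\norm{\phi_t}_{\Lambda_n^{-1}}\le\tau_t$, so
$|\ip{\phi_t}v|\le\tau_t\norm v_{\Lambda_n}$. Therefore
\[
\norm v_{\Lambda_n}^2=\norm v_2^2+\sum_{t\le n}\frac{\ip{\phi_t}v^2}{\tau_t}
\le\norm v_{\Lambda_n}\Big(\norm v_2+\sum_{t\le n}|\ip{\phi_t}v|\Big).
\]
This is the first claim, and it implies $\det\Lambda_n\le(n+1)^{2d}$. The
second follows from $\det\Lambda_t=(1+\tau_t)\det\Lambda_{t-1}$ and the
inequality $\tau\le\log_2(1+\tau)$ on $[0,1]$.
\end{proof}

\subsection{Proper Models}

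Let $\cV$ be a class of value functions with range in $[0,B]$ that is fixed in
advance and contains $0$ and $V^*$. Let $L\ge d^2\iota$ be such that $\cV$ has
a $(B/T)$-net of size at most $e^L$. For $U\in\cV-\cV$ define
\[
\rad_\cI(U)=\sqrt{L\,\Var_\cI(U)}+LB,\qquad \rad_n=\rad_{[n]}.
\]
The following concentration bounds are proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta/2$, the following hold for all $n\le T$,
all intervals $\cI\subseteq[T]$ and all $U\in\cV-\cV$:
\begin{align}
\norm{(\hM_n-M)U}_{\Lambda_n}&\lesssim\rad_n(U),\label{eq:c1}\\
\Big|\sum_{t\in\cI}\big(U(Y_t)-P_tU\big)\Big|&\lesssim\rad_\cI(U),
\label{eq:c2}\\
\Big|\sum_{t\in\cI}\big(U(Y_t)^2-P_tU^2\big)\Big|&\lesssim B\,\rad_\cI(U),
\label{eq:c3}\\
L\sum_{t\le n}\big(U(Y_t)-P_tU\big)^2&\lesssim\rad_n(U)^2.\label{eq:c4}
\end{align}
For $U=V^*$ and $\cI=[n]$, the bounds \eqref{eq:c1} and \eqref{eq:c2} also hold
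with the right-hand side $\rad_n^*=\sqrt{\iota\,\Var_n(V^*)}+LB$.
\end{lemma}

Our structural result says that the accuracy \eqref{eq:c1} can be achieved
without negative probabilities.

\begin{theorem}\label{thm:proper}
With probability at least $1-\delta$, the bounds of Lemma~\ref{lem:conc} hold,
and for every $n\in[T]$ there are vectors
$\tilde m_1,\dots,\tilde m_n\in\R^d$ with $\norm{\tilde m_t}_2\le2$ and the
following properties.
\begin{enumerate}
\item[(i)] For every pair $z$, the numbers $\ip{\phi(z)}{\tilde m_t}$ are
nonnegative and sum to at most $1-\frac1{2n}$.
\item[(ii)] The operator $\tM_nU=\sum_{t\le n}\tilde m_tU(Y_t)$ satisfies
$\norm{(\tM_n-M)U}_{\Lambda_n}\lesssim\rad_n(U)$ for all $U\in\cV-\cV$.
\end{enumerate}
\end{theorem}

\begin{proof}
We start from an importance-sampling estimate of $M$. It is nonnegative, but
its error scales with second moments rather than variances, and its row sums
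may exceed one. A single reweighting of the samples corrects both defects.

Let $\mathcal C$ be the set of all sums of at most $T$ feature vectors. For
$u\in\mathcal C$ we have $\ip u{m(y)}\ge0$, and we define
\[
\xi_u(y)=\frac{m(y)}{\norm{m(y)}_2+\ip u{m(y)}},
\]
with $\xi_u(y)=0$ if $m(y)=0$. Then $\norm{\xi_u(y)}_2\le1$ and
$\norm{\xi_u(y)-\xi_{u'}(y)}_2\le\norm{u-u'}_2$.

\emph{Step 1: two uniform inequalities.}
Consider the functions $h(z,y)=\xi_u(y)^\top\Theta\,\phi(z)$ with
$u\in\mathcal C$, $\norm\Theta_F\le(T+1)\sqrt d$ and $\max h\le1/2$. They
depend on $d+d^2$ bounded parameters in a Lipschitz way, so they have a
$(1/T)$-net of log-size $O(d^2\iota)$. Since $(1-x)e^x\le1$, the process
$\prod_{t\le n}(1-h(Z_t,Y_t))\,e^{P_th}$ is a nonnegative supermartingale for
each fixed $h$. By Ville's inequality and a union bound, there is an absolute
constant $C_1$ such that, with probability at least $1-\delta/4$,
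\begin{equation}\label{eq:el}
\sum_{t\le n}\Big(P_th+\log\big(1-h(Z_t,Y_t)\big)\Big)\le C_1L
\qquad\text{for all such $h$ and all $n\le T$.}
\end{equation}
To pass from the net to all $h$, we used that each summand is $3$-Lipschitz in
$h$ on $\{h\le1/2\}$.

Next consider the functions $p(y)=\ip\theta{\xi_u(y)}$ with $u\in\mathcal C$,
$\norm\theta_2\le T+1$ and $\norm p_\infty\le1$. They have a $(1/T)$-net of
log-size $O(d\iota)$. For $U\in\cV-\cV$, the function
$f(z,y)=p(y)\big(U(y)-(PU)(z)\big)$ satisfies $|f|\le2B$ and
$\sum_{t\le n}P_tf^2\le\Var_n(U)$. We apply the scalar case of
Lemma~\ref{lem:mart} over nets for $p$ and $U$, as in Appendix~\ref{app:conc}.
With probability at least $1-\delta/4$,
\begin{equation}\label{eq:f}
\Big|\sum_{t\le n}\big(f(Z_t,Y_t)-P_tf\big)\Big|\lesssim\rad_n(U)
\qquad\text{for all such $p,U$ and all $n\le T$.}
\end{equation}

The rest of the proof is deterministic. Fix $n$, and put $\Lambda=\Lambda_n$,
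$u=\sum_{t\le n}\phi_t$ and $\xi=\xi_u$. All sums over $t$ run over $[n]$.
Because the numbers $\ip{\phi_t}{m(y)}$ are nonnegative,
Lemma~\ref{lem:weights} gives
\begin{equation}\label{eq:xi}
\norm{\xi(y)}_\Lambda\le1\quad\text{for all }y.
\end{equation}
Since $\sum_tP(y|Z_t)=\ip u{m(y)}$, every function $U$ satisfies
\begin{equation}\label{eq:mean}
\sum_tP_t(\xi U)=MU-\sum_y\norm{m(y)}_2\,\xi(y)U(y).
\end{equation}

\emph{Step 2: reweighting.}
Write $h_\Theta(z,y)=\xi(y)^\top\Theta\phi(z)$, and let
\[
\cD=\big\{\Theta:\ \norm\Theta_F\le(T+1)\sqrt d,\ \ \max h_\Theta\le1/2\big\}.
\]
This set is convex and compact, and it contains $0$. Let $\hat\Theta$ maximize
the left-hand side of \eqref{eq:el} over $\cD$. Define the weights $\kappa_t$
and the linear functional $\cE$ by
\[
\kappa_t=\frac1{1-h_{\hat\Theta}(Z_t,Y_t)}\in(0,2],\qquad
\cE(\Theta)=\sum_t\big(P_th_\Theta-\kappa_t\,h_\Theta(Z_t,Y_t)\big).
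\]
The functional $\cE$ is the derivative of the objective at $\hat\Theta$.
Optimality therefore gives $\cE(\Theta)\le\cE(\hat\Theta)$ for all
$\Theta\in\cD$, and in particular $\cE(\hat\Theta)\ge0$. Using
$\kappa_th_{\hat\Theta}(Z_t,Y_t)=\kappa_t-1$, inequality \eqref{eq:el} at
$\hat\Theta$ reads
\[
\cE(\hat\Theta)+\sum_t(\kappa_t-1-\log\kappa_t)\le C_1L.
\]
Both terms on the left are nonnegative, and
$\kappa-1-\log\kappa\ge(\kappa-1)^2/8$ on $(0,2]$. Hence
\begin{equation}\label{eq:cal}
\cE(\Theta)\le C_1L\ \text{ for all }\Theta\in\cD,\qquad
\sum_t(\kappa_t-1)^2\le8C_1L .
\end{equation}
We set $\bar MU=\sum_t\kappa_t\,\xi(Y_t)U(Y_t)$.

\emph{Step 3: accuracy.}
Fix $U\in\cV-\cV$ and $\theta$ with $\norm\theta_{\Lambda^{-1}}=1$. By
Lemma~\ref{lem:weights}, $\norm\theta_2\le n+1$. By \eqref{eq:xi}, the function
$p=\ip\theta\xi$ satisfies $\norm p_\infty\le1$. With $f$ as in Step~1 and
$\Theta=\theta(MU)^\top$, we have $p(y)U(y)=f(z,y)+h_\Theta(z,y)$ for every
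$z$. Consequently
\[
\ip\theta{\bar MU}-\sum_tP_t(pU)
=\sum_t\big(f(Z_t,Y_t)-P_tf\big)+\sum_t(\kappa_t-1)f(Z_t,Y_t)-\cE(\Theta).
\]
The first sum on the right is $O(\rad_n(U))$ by \eqref{eq:f}. So is the second,
by the Cauchy--Schwarz inequality, \eqref{eq:cal} and \eqref{eq:c4}. For the
last term, $|h_\Theta|\le B$ and $\norm\Theta_F\le(n+1)\sqrt dB$, so
$\pm\Theta/(2B)\in\cD$ and $|\cE(\Theta)|\le2C_1LB$. Finally, by
\eqref{eq:mean}, $\sum_tP_t(pU)$ differs from $\ip\theta{MU}$ by at most
$d^{3/2}B\le LB$. Taking the supremum over $\theta$ gives
$\norm{(\bar M-M)U}_\Lambda\lesssim\rad_n(U)$.

\emph{Step 4: row sums.}
Fix a pair $z_0$. The number $\ip{\phi(z_0)}{\xi(y)}$ is a nonnegative multiple
of $P(y|z_0)$. For $\Theta=-(T+1)\phi(z_0)(M\mathbf 1)^\top$ we thus have
$h_\Theta(z,y)=-(T+1)\ip{\phi(z_0)}{\xi(y)}\le0$, and so $\Theta\in\cD$. Now
\eqref{eq:cal}, followed by \eqref{eq:mean} with $U=\mathbf 1$, gives
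\[
\ip{\phi(z_0)}{\bar M\mathbf 1}
\le\sum_tP_t\ip{\phi(z_0)}{\xi}+\frac{C_1L}{T+1}\le1+\frac{C_1L}n .
\]
Let $\lambda=(1-\frac1{2n})/(1+C_1L/n)$ and
$\tilde m_t=\lambda\kappa_t\xi(Y_t)$. Then $\norm{\tilde m_t}_2\le2$ and (i)
holds. We have $1-\lambda\lesssim L/n$, and $\norm{\bar MU}_\Lambda\le2nB$ by
\eqref{eq:xi}. The rescaling therefore changes $\bar MU$ by $O(LB)$ in the
$\Lambda$-norm, which proves (ii).
\end{proof}

From now on we work on the event of Theorem~\ref{thm:proper}.

\subsection{Optimistic Planning}

The planner uses only one property of the family \eqref{eq:family}:
\begin{equation}\label{eq:nonexp}
|V^w(x)-V^{w'}(x)|\le\max_a|\ip{\phi(x,a)}{w-w'}|.
\end{equation}
We state its guarantee in this generality, which also covers softmax backups
and values of matrix games.

\begin{theorem}\label{thm:plan}
Let $n\in[T]$, and let $(V^w)_{w\in\R^d}$ be any family of value functions with
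range in $[0,B]$, possibly depending on the data. Suppose that it satisfies
\eqref{eq:nonexp} and that $V^w\in\cV$ whenever $\norm w_\infty\le5nB$. Then
for every $V^\circ\in\cV$, some candidate $w_i$ of Algorithm~\ref{alg:plan}
satisfies
\[
\norm{w_i-\hM_nV^{w_i}}_{\Lambda_n}\lesssim\rad_n(V^{w_i}-V^\circ).
\]
\end{theorem}

\begin{proof}
All candidates satisfy $\norm{w_i}_\infty\le5nB$. By \eqref{eq:nonexp} and the
definition of $\cK_n$, the inner loop iterates a $(1-\frac1{2n})$-contraction
of $[0,B]^n$ in the supremum norm. Its last iterate $v$ therefore satisfies
$\norm{v-v_i}_\infty\le Be^{-N_{\rm in}/(2n)}$. Lemma~\ref{lem:weights} gives
$\norm{W_i(v-v_i)}_{\Lambda_n}\le2n(n+1)\sqrt d\,\norm{v-v_i}_\infty\le B$, so
\begin{equation}\label{eq:res}
\norm{w_i-\hM_nV^{w_i}}_{\Lambda_n}\le\ell_i(\alpha_i,W_i)+B.
\end{equation}

Let $W^*$ have columns $\tilde m_1,\dots,\tilde m_n$, and let
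$\alpha^*=(\hM_n-\tM_n)V^\circ/B$. We have
$\norm{\hM_nV^\circ}_2\le\norm{\hM_nV^\circ}_{\Lambda_n}\le nB$ and
$\norm{\tM_nV^\circ}_2\le2nB$. By Theorem~\ref{thm:proper}(i), the pair
$(\alpha^*,W^*)$ lies in $\cK_n$, and its Euclidean norm is at most $4n$. By
Theorem~\ref{thm:proper}(ii) and \eqref{eq:c1},
\[
\ell_i(\alpha^*,W^*)=\norm{(\tM_n-\hM_n)(V^{w_i}-V^\circ)}_{\Lambda_n}
\lesssim\rad_n(V^{w_i}-V^\circ)\quad\text{for every }i.
\]
Each $\ell_i$ is convex and $(n+1)^{3/2}B$-Lipschitz. Lemma~\ref{lem:ogd} thus
yields
\[
\sum_{i\le N_{\rm out}}\big(\ell_i(\alpha_i,W_i)-\ell_i(\alpha^*,W^*)\big)
\le\frac{8n^2}\eta+\frac\eta2(n+1)^3B^2N_{\rm out}\le BN_{\rm out}.
\]
Some term of this sum is at most $B$, and \eqref{eq:res} completes the proof.
\end{proof}

\subsection{The Epoch Schedule}

We now turn to \Alg. Every completed epoch doubles the determinant, so
Lemma~\ref{lem:weights} bounds the number of epochs by $D+1$. If round $t$
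belongs to an epoch $j$ that began after $n$ rounds, then
$\Lambda_n\preceq\Lambda_{t-1}$ and $\det\Lambda_{t-1}\le2\det\Lambda_n$. This
forces $\Lambda_{t-1}\preceq2\Lambda_n$. Writing $b_t=\CB_j(Z_t)$, we obtain
\begin{equation}\label{eq:bonus}
\sum_tb_t\le\sqrt2\,\beta\sum_t\tau_t\le\sqrt2\,\beta D.
\end{equation}

We take $\cV$ to consist of $0$, $V^*$, and all functions
\[
x\mapsto\min\Big\{B,\ \min_a\max\Big\{0,\ \max_{l\le D+1}
\big(c(x,a)+\ip{\phi(x,a)}{w^{(l)}}-\norm{\Gamma^{(l)}\phi(x,a)}_2\big)
\Big\}\Big\},
\]
where $\norm{w^{(l)}}_\infty\le5TB$ and the matrices $\Gamma^{(l)}$ have
operator norm at most $\beta$. This class contains every function $V^w$ in
\eqref{eq:family} with $\norm w_\infty\le5TB$. Placing a grid on its
$O(d^3\iota)$ parameters shows that we may take
$L\lesssim(1+\log C_0)\,d^3\iota^2$. Here and until the end of the proof, the
constants hidden in $\lesssim$ do not depend on $C_0$. Define
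\[
\Delta=B\sqrt{\iota K}+\sqrt{LBD\beta}.
\]
Since $LBD\lesssim\beta(1+\log C_0)/C_0$, for large $C_0$ we have
\begin{equation}\label{eq:scales}
LBD\le\beta,\qquad LBD\le\Delta,\qquad
\Delta\lesssim\beta\sqrt{(1+\log C_0)/C_0}.
\end{equation}

Variances are controlled as follows. For $U\in\cV-\cV$, write
\[
\Var_\cI(U)=\sum_{t\in\cI}\big(P_tU^2-U(Y_t)^2\big)
+\sum_{t\in\cI}\big(U(Y_t)^2-U(X_t)^2\big)
+\sum_{t\in\cI}\big(U(X_t)^2-(P_tU)^2\big).
\]
The first sum is at most $\Var_\cI(U)/2+CLB^2$ by \eqref{eq:c3}. The second is
at most $B^2$ by \eqref{eq:tel} applied to $U^2$. Hence
\begin{equation}\label{eq:var}
\Var_\cI(U)\le2\sum_{t\in\cI}\big(U(X_t)^2-(P_tU)^2\big)+CLB^2.
\end{equation}

Let $j(t)$ be the epoch of round $t$. We measure the total optimism at initial
states by $O_n=\sum_{t\in\cS\cap[n]}(V^*-V_{j(t)})(X_t)$.

\begin{lemma}\label{lem:past}
Suppose that \eqref{eq:fp} holds in all epochs that meet $[n]$. Then
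\[
G_n+O_n\lesssim\beta D,\qquad \rad^*_n\lesssim\Delta,\qquad
\Reg_n\lesssim\beta D .
\]
\end{lemma}

\begin{proof}
Let $\cI$ be the part of epoch $j$ that lies in $[n]$, and let $U=V^*-V_j$,
which has range in $[0,B]$. The action $A_t$ is greedy, so \eqref{eq:fp} gives
$s_t(V_j)\le2b_t$ for $t\in\cI$. Thus
\begin{equation}\label{eq:drift}
U(X_t)-P_tU=s_t(V_j)-s_t(V^*)\le2b_t-s_t(V^*).
\end{equation}
In particular $U(X_t)^2-(P_tU)^2\le4Bb_t$. By \eqref{eq:var}, this implies
$\rad_\cI(U)\lesssim\sum_{t\in\cI}b_t+LB$. Summing \eqref{eq:drift} over $\cI$
and using \eqref{eq:tel} and \eqref{eq:c2}, we get
\[
\sum_{t\in\cI}s_t(V^*)+\sum_{t\in\cS\cap\cI}U(X_t)
\le2\sum_{t\in\cI}b_t+B+C\,\rad_\cI(U)\lesssim\sum_{t\in\cI}b_t+LB.
\]
The first claim follows by summing over epochs and applying \eqref{eq:bonus}
and \eqref{eq:scales}. Note that $G_n$ and $O_n$ are both nonnegative.

Next, $c(Z_t)=s_t(V^*)+V^*(X_t)-P_tV^*$. Summing this identity and using
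\eqref{eq:tel} and Lemma~\ref{lem:conc} gives
\begin{equation}\label{eq:reg}
\Reg_n\le G_n+C\,\rad_n^*.
\end{equation}
The total cost is at most $\Reg_n+KB$, and
$V^*(X_t)^2-(P_tV^*)^2\le2Bc(Z_t)$. By \eqref{eq:var},
\[
\Var_n(V^*)\lesssim B^2K+B\beta D+B\sqrt{\iota\,\Var_n(V^*)} .
\]
It follows that $\Var_n(V^*)\lesssim B^2K+B\beta D$, and so
$\rad^*_n\lesssim\Delta$. The last claim now follows from \eqref{eq:reg} and
\eqref{eq:scales}.
\end{proof}

\subsection{Putting Everything Together}\label{sec:together}

By Lemma~\ref{lem:past}, Theorem~\ref{thm:main} follows once \eqref{eq:fp} is
proved, since $\beta D$ has the order claimed in the theorem. We use induction
on $j$. Suppose that epoch $j$ begins after $n$ rounds and that \eqref{eq:fp}
holds in all earlier epochs. For $\norm w_\infty\le5nB$, define the true and
empirical residuals
\[
\rho(w)=\norm{w-MV^w}_{\Lambda_n},\qquad
\hat\rho(w)=\norm{w-\hM_nV^w}_{\Lambda_n}.
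\]
By construction $V^w\ge V_{j-1}\ge\dots\ge V_0$. The induction hypothesis, or
$Q_0=0$ if $j=1$, then gives
\begin{equation}\label{eq:old}
Q_{j-1}\le c+PV_{j-1}\le c+PV^w.
\end{equation}

\emph{A small residual implies \eqref{eq:fp}.}
Suppose that the vector $w$ used in epoch $j$ has $\rho(w)\le\beta$. Then
$|\ip\phi w-PV_j|\le\CB_j$ everywhere. Together with \eqref{eq:old}, this gives
both bounds on $Q_j$. Now \eqref{eq:sub} implies $V_j\le V^*$. Hence
$\min_aQ_j\le\min_a(c+PV^*)=V^*\le B$, so the truncation at $B$ is inactive,
and \eqref{eq:fp} holds. For $j=1$ we have $\rho(0)\le\sqrt dB\le\beta$. It
remains to bound the residual for $j\ge2$.

\emph{The residual controls the variance.}
Fix any $w$ as above, and write $\rho=\rho(w)$ and $U=V^*-V^w$. For $t\le n$ we
have $V^w(X_t)\le Q^w(Z_t)$ and $\ip{\phi_t}w\le P_tV^w+\rho\tau_t$. With
\eqref{eq:old}, these imply $s_t(V^w)\ge-\rho\tau_t$. Therefore
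\[
e_t:=U(X_t)-P_tU=s_t(V^w)-s_t(V^*)\ge-\rho\tau_t-s_t(V^*),
\]
and the negative parts of $e_1,\dots,e_n$ sum to at most $\rho D+G_n$. On the
other hand, $U\le V^*-V_{j(t)}$ for all $t\le n$. So \eqref{eq:tel} and
\eqref{eq:c2} give $\sum_{t\le n}e_t\le O_n+B+C\,\rad_n(U)$. Combining the two
bounds with Lemma~\ref{lem:past}, we find
\[
\sum_{t\le n}|e_t|\lesssim D(\beta+\rho)+\rad_n(U).
\]
Since $U(X_t)^2-(P_tU)^2\le2B|e_t|$, inequality \eqref{eq:var} yields
$\Var_n(U)\lesssim BD(\beta+\rho)+B\sqrt{L\,\Var_n(U)}$. By \eqref{eq:scales},
it follows that $\Var_n(U)\lesssim BD(\beta+\rho)$, and hence
\begin{equation}\label{eq:self}
\rad_n(V^*-V^w)\lesssim\Delta+\sqrt{\Delta\,\rho(w)}.
\end{equation}

\emph{The variance controls the residual.}
Split $V^w=V^*-U$. By Lemma~\ref{lem:conc}, Lemma~\ref{lem:past} and
\eqref{eq:self},
\[
\rho(w)\le\hat\rho(w)+C\big(\rad_n^*+\rad_n(U)\big)
\le\hat\rho(w)+C\Delta+C\sqrt{\Delta\,\rho(w)}.
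\]
Therefore
\begin{equation}\label{eq:transfer}
\rho(w)\le2\hat\rho(w)+C\Delta\qquad\text{whenever }\norm w_\infty\le5nB.
\end{equation}
Now apply Theorem~\ref{thm:plan} with $V^\circ=V^*$. By \eqref{eq:self} and
\eqref{eq:transfer}, the candidate $w_i$ that it provides satisfies
\[
\hat\rho(w_i)\lesssim\Delta+\sqrt{\Delta\,\rho(w_i)}
\lesssim\Delta+\sqrt{\Delta\,\hat\rho(w_i)},
\]
so $\hat\rho(w_i)\lesssim\Delta$. The returned vector $w$ has
$\hat\rho(w)\le\hat\rho(w_i)$, and \eqref{eq:transfer} gives
$\rho(w)\lesssim\Delta$. By \eqref{eq:scales}, we conclude that
$\rho(w)\le\beta$ when $C_0$ is a large enough absolute constant. This closes
the induction and proves Theorem~\ref{thm:main}. \qed

\section{Applications}\label{sec:app}

\subsection{Discounted Linear MDPs}

Consider a linear MDP without a goal state, with known reward $r\in[0,1]$,
discount factor $\gamma$, and $H=1/(1-\gamma)$. As in Moulin and Neu (2023),
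after each step the process is reset to an initial distribution $\nu_0$ with
probability $1-\gamma$. Let $\mu^\pi$ be the normalized discounted occupancy
measure of a policy $\pi$, and let $\mu^*$ be an optimal one.

We regard a reset as a transition to $g$ and set $c=1-r$. Replacing $m(y)$ by
$\gamma m(y)$ and putting $m(g)=(1-\gamma)M\mathbf 1$ verifies
Assumption~\ref{ass:lin}. Every policy reaches $g$, and we may take $B=H$. Let
$\pi_k$ be the deterministic stationary policy in force at the start of
episode $k$.

\begin{corollary}\label{cor:disc}
With $T=K\lceil2H\log(2K)\rceil$ and $\delta=1/(2T)$, \Alg{} satisfies
\[
H\cdot\E\Big[\sum_{k\le K}\ip{\mu^*-\mu^{\pi_k}}{r}\Big]
=\tO\big(dH\sqrt K+d^5H\big)=\tO\big(d\sqrt{HT}+d^5H\big).
\]
In particular, a uniformly chosen $\pi_k$ has
$\E\ip{\mu^*-\mu^{\pi_k}}r\le\epsilon$ for
$T=\tO(d^2H/\epsilon^2+d^5H/\epsilon)$.
\end{corollary}

\begin{proof}
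If the cap $T$ is reached early, define the remaining $\pi_k$ to be the last
policy played. This has probability at most $K\gamma^{T/K}\le1/K$. The quantity
$H\ip{\mu^*-\mu^{\pi_k}}r$ is the expected sum of the gaps $s_t(V^*)$ over an
episode played entirely with $\pi_k$. The part of this sum after any stopping
time has conditional expectation at most $H$. The learner follows $\pi_k$ until
the episode ends, the epoch ends, or the cap is reached. The left-hand side is
therefore at most $\E[G_n]+H(D+1)+H$, where $n$ is the last round. Since
$G_n\le TH$ always, the failure event of Theorem~\ref{thm:main} adds at most
$H$ to $\E[G_n]$.
\end{proof}

\subsection{Stochastic Shortest Paths}

\begin{corollary}\label{cor:ssp}
Suppose that $c\ge c_{\min}>0$. For a suitable $T$, with probability at least
$1-\delta$, \Alg{} completes all $K$ episodes with regret
$\tO(dB\sqrt K+d^5B)$. The hidden factor is polylogarithmic in
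$dKB/(c_{\min}\delta)$.
\end{corollary}

\begin{proof}
Let $T$ be the least integer such that $c_{\min}T$ exceeds $KB$ plus the regret
bound of Theorem~\ref{thm:main}. Then
$\iota\lesssim\log(2dKB/(c_{\min}\delta))$. On the event of that theorem, the
total cost stays below $c_{\min}T$, so the interaction ends before round $T$.
\end{proof}

Zero costs are handled by the usual perturbation (Tarbouriech et al., 2021).
Suppose that a comparator policy has expected cost at most $B$ and expected
hitting time at most a known $T_\star\ge1$, from every state. We run \Alg{}
with the cost $\max\{c,1/(KT_\star)\}$ and the bound $B+1$. This raises the
comparator's total expected cost by at most one. The regret against it is thus
$\tO(dB\sqrt K+d^5B)$, with $T_\star$ appearing only in logarithms.

The leading terms of both corollaries cannot be improved. The construction
below is essentially that of Zhou et al.\ (2021) and Min et al.\ (2022). We
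check in Appendix~\ref{app:lower} that it applies to our two settings.

\begin{proposition}\label{prop:lower}
Let $d,H\ge4$ and $K\ge d^2$. Every learner has expected regret
$\Omega(dH\sqrt K)$ over $K$ episodes of some discounted linear MDP with
effective horizon $H$. The same holds for linear SSP with unit costs and $B=H$.
\end{proposition}

\section{Discussion}\label{sec:disc}

\subsection{Results and Comparisons}

Estimators with nonnegative weights have long been known to make value
iteration stable (Gordon, 1995). For linear MDPs, nonnegativity has been
obtained from extra assumptions such as anchor states (Cui and Yang, 2020) or
orthogonal features (Vial et al., 2022). Theorem~\ref{thm:proper} shows that it
is available in every linear MDP. One might then hope to compute the proper
model once and pass it to a tabular planner. The following assumption on local
pseudorandom generators, in the form used by Daniely and Vardi (2021), rules
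this out.

\begin{assumption}\label{ass:prg}
For every $s>1$ there are $k$ and a predicate $F:\{0,1\}^k\to\{0,1\}$ with the
following property. Given $N^s$ independent uniform $k$-tuples $S$ of distinct
elements of $[N]$, no randomized polynomial-time algorithm distinguishes, with
advantage greater than $1/3$, uniformly random labels from the labels
$F(\sigma_S)$ generated by a uniform secret $\sigma\in\{0,1\}^N$.
\end{assumption}

\begin{proposition}\label{prop:hard}
Under Assumption~\ref{ass:prg}, for every integer $s\ge5$ there is a family of
linear MDPs with $O(1)$ actions, a sampling rule with $n=\Theta(d^s)$, and a
pair $z$ with $\norm{\phi(z)}_{\Lambda_n^{-1}}=\tO(d/n)$, for which the
following task cannot be solved in polynomial time with success probability
$0.9$. Given the features and the data, output $p_1,\dots,p_n\ge0$ such that
$|\sum_tp_tV(Y_t)-(PV)(z)|\le1/3$ for all truncations $V$ to $[0,1]$ of the
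functions $\min_a\ip{\phi(\cdot,a)}w$ with $\norm w_\infty\le d$.
\end{proposition}

The proof is in Appendix~\ref{app:hard}. By Theorem~\ref{thm:proper}, such
weights exist with error $\tO(d^2/\sqrt n)$, so the barrier is purely
computational. In this sense Moulin and Neu (2023) were right not to rely on a
monotone empirical model. Algorithm~\ref{alg:plan} escapes the barrier because
its model needs to be accurate only on its own solution.

Several of our tools come from earlier work. The vector $\xi$ is a regularized
form of the balance heuristic of Veach and Guibas (1995), and the weights
$\kappa_t$ are those of empirical likelihood (Owen, 2001). Alternating planning
with no-regret model fitting follows Ross and Bagnell (2012). The regression
weights in \eqref{eq:ls} are an online version of $\ell_1$ Lewis weights (Cohen
and Peng, 2015). Closely related weights were used by He et al.\ (2022), and by
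Zhao et al.\ (2023), who proved a dimension-free inequality like
Lemma~\ref{lem:mart}. The epoch rule is from Abbasi-Yadkori et al.\ (2011).
Monotone value estimates, and the split of the error into a part for $V^*$ and
a remainder, appear in Azar et al.\ (2017) and, for linear MDPs, in He et al.\
(2023). Bounding variances by telescoping squares is standard in horizon-free
analyses (Tarbouriech et al., 2021).

Finite-horizon results do not imply our bounds. The efficient algorithm of He
et al.\ (2023) has regret $\tO(d\sqrt{H^3K})$ for large $K$. This is optimal
for time-dependent dynamics, but it exceeds Corollary~\ref{cor:disc} by a
factor $\sqrt H$, and the policies are not stationary. The horizon-free method
of Zhang et al.\ (2024) is not computationally efficient and has a larger power
of $d$ in its leading term.

\subsection{Limitations and Future Directions}

The running time of the planner is a polynomial of high degree in the number of
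observed transitions, and we do not claim that it is practical. The regret
matches the lower bound only once $K\gtrsim d^8$. The lower bound uses
exponentially many actions, so better rates may be possible for small action
sets. The algorithm needs to know $B$, and either $c_{\min}$ or $T_\star$,
although very loose bounds suffice for the last two. In the discounted case it
still uses resets.

Unlike the regularized methods of Moulin and Neu (2023) and Moulin et al.\
(2025), \Alg{} does not handle adversarial rewards. Finally,
Theorem~\ref{thm:proper} uses the low rank of the transition kernel in an
essential way, through \eqref{eq:xi} and \eqref{eq:mean}. Our proof does not
extend to models in which only the Bellman backups of linear functions are
assumed to be linear.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Y.~Abbasi-Yadkori, D.~P\'al, and Cs.~Szepesv\'ari. Improved algorithms
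for linear stochastic bandits. \emph{NeurIPS}, 2011.
\item M.~G.~Azar, I.~Osband, and R.~Munos. Minimax regret bounds for
reinforcement learning. \emph{ICML}, 2017.
\item D.~P.~Bertsekas and J.~N.~Tsitsiklis. An analysis of stochastic shortest
path problems. \emph{Mathematics of Operations Research}, 1991.
\item L.~Chen, R.~Jain, and H.~Luo. Improved no-regret algorithms for
stochastic shortest path with linear MDP. \emph{ICML}, 2022.
\item M.~B.~Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights.
\emph{STOC}, 2015.
\item Q.~Cui and L.~F.~Yang. Is plug-in solver sample-efficient for
feature-based reinforcement learning? \emph{NeurIPS}, 2020.
\item A.~Daniely and G.~Vardi. From local pseudorandom generators to hardness
of learning. \emph{COLT}, 2021.
\item G.~J.~Gordon. Stable function approximation in dynamic programming.
\emph{ICML}, 1995.
\item J.~He, D.~Zhou, T.~Zhang, and Q.~Gu. Nearly optimal algorithms for linear
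contextual bandits with adversarial corruptions. \emph{NeurIPS}, 2022.
\item J.~He, H.~Zhao, D.~Zhou, and Q.~Gu. Nearly minimax optimal reinforcement
learning for linear Markov decision processes. \emph{ICML}, 2023.
\item K.~Hong and A.~Tewari. A computationally efficient algorithm for
infinite-horizon average-reward linear MDPs. \emph{ICML}, 2025.
\item T.~Jaksch, R.~Ortner, and P.~Auer. Near-optimal regret bounds for
reinforcement learning. \emph{JMLR}, 2010.
\item C.~Jin, Z.~Yang, Z.~Wang, and M.~I.~Jordan. Provably efficient
reinforcement learning with linear function approximation. \emph{COLT}, 2020.
\item Y.~Min, J.~He, T.~Wang, and Q.~Gu. Learning stochastic shortest path with
linear function approximation. \emph{ICML}, 2022.
\item A.~Moulin and G.~Neu. Optimistic planning by regularized dynamic
programming. \emph{ICML}, 2023.
\item A.~Moulin, G.~Neu, and L.~Viano. Optimistically optimistic exploration
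for provably efficient infinite-horizon reinforcement and imitation learning.
\emph{COLT}, 2025. arXiv:2502.13900.
\item A.~B.~Owen. \emph{Empirical Likelihood}. Chapman \& Hall/CRC, 2001.
\item I.~Pinelis. Optimum bounds for the distributions of martingales in Banach
spaces. \emph{Annals of Probability}, 1994.
\item S.~Ross and J.~A.~Bagnell. Agnostic system identification for model-based
reinforcement learning. \emph{ICML}, 2012.
\item J.~Tarbouriech, R.~Zhou, S.~S.~Du, M.~Pirotta, M.~Valko, and A.~Lazaric.
Stochastic shortest path: Minimax, parameter-free and towards horizon-free
regret. \emph{NeurIPS}, 2021.
\item E.~Veach and L.~J.~Guibas. Optimally combining sampling techniques for
Monte Carlo rendering. \emph{SIGGRAPH}, 1995.
\item D.~Vial, A.~Parulekar, S.~Shakkottai, and R.~Srikant. Regret bounds for
stochastic shortest path problems with linear function approximation.
\emph{ICML}, 2022. arXiv:2105.01593.
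\item C.-Y.~Wei, M.~Jafarnia-Jahromi, H.~Luo, and R.~Jain. Learning
infinite-horizon average-reward MDPs with linear function approximation.
\emph{AISTATS}, 2021.
\item Z.~Zhang, J.~D.~Lee, Y.~Chen, and S.~S.~Du. Horizon-free regret for
linear Markov decision processes. \emph{ICLR}, 2024.
\item H.~Zhao, J.~He, D.~Zhou, T.~Zhang, and Q.~Gu. Variance-dependent regret
bounds for linear bandits and reinforcement learning: Adaptivity and
computational efficiency. \emph{COLT}, 2023.
\item D.~Zhou, J.~He, and Q.~Gu. Provably efficient reinforcement learning for
discounted MDPs with feature mapping. \emph{ICML}, 2021.
\item M.~Zinkevich. Online convex programming and generalized infinitesimal
gradient ascent. \emph{ICML}, 2003.
\end{list}}

\appendix

\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

Fix $U\in\cV-\cV$. Let $\zeta_t=U(Y_t)-P_tU$, and let $\sigma_t^2$ be its
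conditional variance. By \eqref{eq:ls},
\[
\Lambda_n(\hM_n-M)U=\sum_{t\le n}\frac{\phi_t}{\tau_t}\,\zeta_t-MU .
\]
We have $\norm{\phi_t/\tau_t}_{\Lambda_t^{-1}}\le1$ and
$\norm{MU}_{\Lambda_n^{-1}}\le\sqrt dB\le LB$. Lemma~\ref{lem:mart} with
$\log(2T/\delta')\lesssim L$ therefore gives \eqref{eq:c1}. Its scalar case,
started at the left end of $\cI$, gives \eqref{eq:c2}. The martingale
differences $U(Y_t)^2-P_tU^2$ and $\zeta_t^2-\sigma_t^2$ are bounded by $4B^2$
and have conditional variance at most $4B^2\sigma_t^2$. The scalar case thus
also gives \eqref{eq:c3} and \eqref{eq:c4}.

We take a union bound over the $T$ left endpoints and over a $(2B/T)$-net of
$\cV-\cV$ of size $e^{2L}$. This is compatible with
$\log(2T/\delta')\lesssim L$. Passing from $U$ to its nearest net point changes
the left-hand sides of \eqref{eq:c1} and \eqref{eq:c2} by $O(B)$, and the sums
in \eqref{eq:c3} and \eqref{eq:c4} by $O(B^2)$. It changes
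$\sqrt{\Var_\cI(U)}$ by $O(B)$, because this quantity is a seminorm bounded by
$\sqrt T\norm U_\infty$. All these errors are absorbed in the term $LB$ of
$\rad$. For the single function $V^*$ no net is needed, and
$\log(2T/\delta')\lesssim\iota$ suffices. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Let $l=d-2$ and $\epsilon=l/(2\sqrt K)\le1/2$, and draw $\theta$ uniformly from
$\cA=\{\pm1\}^l$. The initial state $x$ has reward $0$. Action $a$ leads to an
absorbing state $x^+$ of reward $1$ with probability
$p(a)=(1+\epsilon\ip a\theta/l)/H$, and otherwise stays at $x$. The features
$\phi(x,a)=(1,a/\sqrt l,0)/\sqrt2$ and $\phi(x^+,a)=(0,\dots,0,1)$ satisfy
Assumption~\ref{ass:lin}.

Counting resets, the learner leaves $x$ with probability
$q(a)=1/H+\gamma p(a)\in[1/H,3/H]$. The gap of $a$ is $1-q(a)/q(\theta)$. This
is at least $\epsilon/(2l)$ times the number of coordinates in which $a$ and
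$\theta$ differ. The expected regret equals the expected sum of gaps.

Let the learner continue past episode $K$, and consider its first
$n=\lceil KH/24\rceil$ rounds at $x$. By Markov's inequality applied to the
number of exits, all of them fall within the first $K$ episodes with
probability at least $7/8$. Flipping one coordinate of $\theta$ changes the law
of the history before any of these rounds by a relative entropy of at most
$16(n-1)\epsilon^2/(l^2H)\le1/6$. By Pinsker's inequality, each coordinate of
each of these actions is wrong with probability at least $0.35$. The expected
regret is therefore at least $(0.35-1/8)\,n\epsilon/2=\Omega(dH\sqrt K)$.
Merging $x^+$ with $g$ gives a linear SSP with unit costs and $V^*\le H$. It
has the same gaps and reveals less information, so the same bound holds. \qed

\subsection{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

Take $k\ge2$ and $F$ from Assumption~\ref{ass:prg}. The states are $x_0$ and
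the $k$-tuples $S$. For a secret $\sigma$ under which both labels occur, let
$\nu_b$ be the uniform distribution on tuples with $F(\sigma_S)=b$. We use
$d=4N+2$ coordinates. The first two coordinates of $m$ are $\nu_0$ and $\nu_1$.
The others are indexed by $[N]\times\{0,1\}^2$, and each is the point mass at
$g$.

At $x_0$ there are three distinct actions, with features $(\frac12,\frac12)$,
$(1,0)$ and $(0,1)$ in the first two coordinates. Let $z$ be the third pair. At
a tuple $S$, the action $a\in\{0,1\}^k$ has feature
$\frac1k\sum_{i\le k}\mathbf e_{(S_i,a_i,F(a))}$. All features are probability
vectors, so Assumption~\ref{ass:lin} holds. Define $w^b$ by
$w^b_{(i,a',b')}=k\,\mathbb I\{a'\ne\sigma_i\}+\mathbb I\{b'=b\}$, with zeros
in the first two coordinates. Then $\ip{\phi(S,a)}{w^b}$ equals
$\mathbb I\{F(a)=b\}$ plus the Hamming distance from $a$ to $\sigma_S$. Its
minimum over $a$ is $V^b(S)=\mathbb I\{F(\sigma_S)=b\}$.

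Let $n=2\lfloor N^s/8\rfloor$. We sample the first action at $x_0$ for $n/2$
rounds, and then the second for $n/2$ rounds. By Lemma~\ref{lem:weights} with
$T=n$, each of the two sampled features has $\Lambda_n^{-1}$-norm at most
$2D/n$. Since $\phi(z)$ is twice the first minus the second,
$\norm{\phi(z)}_{\Lambda_n^{-1}}\le6D/n$.

Suppose that an algorithm solves the task. We build a distinguisher for $N^s$
labeled tuples. If either label occurs fewer than $n$ times, accept. Otherwise
draw fair bits $o_1,\dots,o_{n/2}$, set $o_t=0$ for $t>n/2$, and let $Y_t$ be
the next unused tuple with label $o_t$. Run the algorithm on these data, and
accept if $\sum_{t\le n/2}p_t(2o_t-1)>0$.

If the labels come from a secret, the data have the correct distribution. With
probability at least $0.9$, accuracy on $V^1$ gives
$\sum_{t\le n/2}p_to_t\ge2/3$, while accuracy on $V^0$ and nonnegativity give
$\sum_{t\le n/2}p_t(1-o_t)\le1/3$. In that case we accept. If the labels are
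uniformly random, the fair bits are independent of the data, and by symmetry we
accept with probability at most $1/2+o(1)$. The advantage is at least
$0.4-o(1)$, which contradicts Assumption~\ref{ass:prg}. \qed

\section{Standard Results}

\subsection{A Dimension-Free Martingale Inequality}

The next lemma is a variant of inequalities of Pinelis (1994) and Zhao et al.\
(2023). Its scalar case is $u_t=\Lambda_t=1$.

\begin{lemma}\label{lem:mart}
Let $\zeta_t$ be martingale differences with $|\zeta_t|\le b$ and conditional
variances $\sigma_t^2$. Let the vectors $u_t$ and the matrices
$0\prec\Lambda_1\preceq\Lambda_2\preceq\cdots$ be predictable, with
$\norm{u_t}_{\Lambda_t^{-1}}\le1$. Let $\delta'\le1/2$ and
$\ell=\log(2T/\delta')$. With probability at least $1-\delta'$, for all
$n\le T$,
\[
\Big\|\sum_{t\le n}u_t\zeta_t\Big\|_{\Lambda_n^{-1}}
\lesssim\sqrt{\ell\sum_{t\le n}\sigma_t^2}+b\,\ell .
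\]
\end{lemma}

\begin{proof}
Let $S_n=\sum_{t\le n}u_t\zeta_t$ and fix $0<\lambda\le1/b$. The function
$\psi(x)=\sqrt{1+\norm x_2^2}$ is $1$-Lipschitz, and its Hessian is at most
$I$. Write $x_t=\lambda\Lambda_t^{-1/2}S_t=y+h$, where
$y=\lambda\Lambda_t^{-1/2}S_{t-1}$. The vector $y$ is predictable and satisfies
$\norm y_2\le\norm{x_{t-1}}_2$. The vector $h$ has conditional mean zero and
satisfies $\norm h_2\le\lambda|\zeta_t|\le1$. Hence $\chi=\psi(y+h)-\psi(y)$
has $|\chi|\le\lambda|\zeta_t|$ and conditional mean at most
$\lambda^2\sigma_t^2/2$. Since $e^\chi\le1+\chi+\chi^2$, the process
$\exp\big(\psi(x_n)-\frac32\lambda^2\sum_{t\le n}\sigma_t^2\big)$ is a
supermartingale with initial value $e$. By Ville's inequality, with probability
at least $1-\delta'/(2T)$,
\[
\norm{S_n}_{\Lambda_n^{-1}}\le\frac{1+\ell}\lambda
+\frac{3\lambda}2\sum_{t\le n}\sigma_t^2\qquad\text{for all }n.
\]
Take a union bound over $\lambda=2^{-i}/b$ for
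$0\le i\le\lceil\log_2T\rceil$. One of these values is within a factor two of
$\min\{1/b,\sqrt{\ell/\sum_{t\le n}\sigma_t^2}\}$, and it gives the claim.
\end{proof}

\subsection{Online Gradient Descent}

\begin{lemma}[Zinkevich, 2003]\label{lem:ogd}
Let $\cK$ be a closed convex set containing $0$, and let $\ell_1,\dots,\ell_N$
be convex $G$-Lipschitz functions, which may depend on the iterates. Projected
subgradient descent with step size $\eta$, started at $x_1=0$, satisfies for
every $x\in\cK$
\[
\sum_{i\le N}\big(\ell_i(x_i)-\ell_i(x)\big)
\le\frac{\norm x_2^2}{2\eta}+\frac{\eta G^2N}2 .
\]
\end{lemma}

\end{document}
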